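\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\theoremstyle{remark}
\newtheorem*{sketch}{Proof sketch}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Channel Overfitting in Edge Inference: The Exact Worst-Case Order under Correlated Gaussian Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural network (NN) split across a wireless link is trained on finitely many channel realizations and deployed on new ones. We determine the worst-case size of the resulting gap. We assume a bounded loss, matched channel statistics, and training channels that are a fixed but arbitrary function of Gaussian vectors with covariance $\Sigma\otimes I$. For every correlation matrix $\Sigma$ and every $\kappa\ge1$, the largest expected gap of an algorithm that extracts at most $\kappa$ nats from the training channels equals, up to absolute constants, the value of an explicit convex program. The upper bound also holds in PAC-Bayesian form and needs neither mixing nor smoothness.

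Under Clarke's scattering model, a straight measurement route of length $R$ gives a worst-case gap of order $\min\{1,\sqrt{\kappa\ln R/R}+\kappa/\sqrt R\}$. The required length is therefore quadratic in $\kappa$. If the channel law is unknown and the sampling rate is fixed, there are tasks on which no algorithm avoids this cost, up to logarithms. Changing the route does avoid it. We construct one on which length $O(\kappa\ln^3\kappa)$ gives a small fixed gap, and show that every route needs $\Omega(\kappa\ln\kappa)$.
\end{abstract}

\section{Introduction}
In edge inference, a device evaluates the first layers of an NN and sends the features over a wireless channel to a server, which evaluates the rest. Training exposes the NN to some channel realizations, and deployment exposes it to others. He, Yu and Zhu \cite{HYZ} model the channel as an additional random layer and call the resulting gap the wireless generalization error. They point out that matching the training and deployment statistics does not remove it. They bound the remaining channel penalty by the square root of the mutual information between the weights and the training channel.

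Their bound concerns one draw of the channel layer and has no converse. It leaves open how large the gap really is, and how much of a channel one must observe to close it. Learning from \emph{independent} channel samples has been analyzed in \cite{Weinberger,BZE}. Measured channels, however, are correlated. In Clarke's model \cite{Clarke}, the fading along a straight route is band-limited. When it is sampled above the Nyquist rate, its past determines its future, so bounds based on mixing coefficients \cite{Yu,MR} are vacuous.

Several tools do without mixing. Limit theory for functions of long-memory Gaussian sequences \cite{DT}, recently applied to learning \cite{Mold}, is asymptotic. Variance-based PAC-Bayesian bounds \cite{AG} pay a $\chi^2$ divergence in place of the KL divergence. The concentration bound of \cite{ZV} requires a nonsingular covariance, and second-order concentration \cite{AW} requires bounded derivatives. The closest tool is the Gaussian H\"older inequality of Chen, Dafnis and Paouris \cite{CDP}. With Hoeffding's lemma, it gives a gap of $O(\sqrt{\kappa\|\Sigma\|/m})$ for $m$ realizations and $\kappa$ nats. On a straight route of length $R$ this decays like $R^{-1/4}$. We show that the true decay for fixed $\kappa$ is $\sqrt{\ln R/R}$.

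We consider bounded losses and channels driven by Gaussian vectors with covariance $\Sigma\otimes I$. Our main result identifies the worst-case channel penalty, up to absolute constants, for \emph{each} $\Sigma$, each weighting of the realizations, and each $\kappa\ge1$. A linear combiner with $O(\kappa)$ weights attains it. We then evaluate the formula for Clarke fading. The usual estimate of one independent sample per coherence distance fails in the worst case: a straight route supports only about $\sqrt R$ nats of adaptation. Finally, we design a route that supports $R/\ln^3R$ nats, up to a constant.

\section{Problem Formulation}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $|\cdot|$ for the Euclidean norm. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants.

\subsection{System Model and Channel Record}
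As in \cite{HYZ}, the NN has learnable weights $w$ and a channel layer $h=(M,B)$ that maps a feature vector $x$ to $Mx+B$. Its loss on a sample $z$ is a measurable function $\ell(w,h,z)\in[0,1]$. Nothing else about the architecture is used. Receiver noise may be averaged into $\ell$.

The learner has a set $S=(Z_1,\dots,Z_n)$ of i.i.d.\ samples and an independent \emph{record} of channels
\begin{equation}\label{eq:model}
H_t=\psi(G_t),\quad \E[G_tG_{t'}^\top]=\Sigma_{tt'}I_N,\quad 1\le t,t'\le m.
\end{equation}
The vectors $G_t\in\R^N$ are centered and jointly Gaussian. The matrix $\Sigma$ is any real correlation matrix, possibly singular. The dimension $N$ and the measurable map $\psi$ are arbitrary, so \eqref{eq:model} restricts only the dependence between realizations. It allows Rayleigh, Rician and log-normal fading, blockage and hardware nonlinearities. The deployment channel $H'$ is an independent copy of $H_1$.

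\subsection{Wireless Generalization Error}
Fix a probability vector $\alpha\in\R^m$, for example $\alpha_t=1/m$. Define
\begin{align*}
L(w)&=\E\,\ell(w,H',Z),\\
L_S(w)&=\tfrac1n\textstyle\sum_i\E_{H'}\ell(w,H',Z_i),\\
\hat L(w)&=\tfrac1n\textstyle\sum_{i,t}\alpha_t\,\ell(w,H_t,Z_i).
\end{align*}
An algorithm maps $(S,H_{1:m})$ to a posterior $\rho$ and draws $W\sim\rho$. Its wireless generalization error is
\[
\Delta=\E_\rho[L-\hat L]=\E_\rho[L-L_S]+\Delta_{ch},
\]
where $\Delta_{ch}=\E_\rho[L_S-\hat L]$. The first term is the ordinary gap due to finite data. The second measures overfitting to the record. We write $I_S$ for the mutual information between $W$ and $H_{1:m}$ at a given value of $S$.

\section{Main Results}
For $a\in\R_+^m$, let $\Sigma_a$ have entries $\sqrt{a_ta_{t'}}\,\Sigma_{tt'}$. Put
\begin{align}
\Psi(a,\kappa)&=\sqrt{\kappa\,a^\top\Sigma a}+\sqrt\kappa\,\|\Sigma_a\|_F+\kappa\|\Sigma_a\|,\\
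\Gamma(\kappa)&=\min_{0\le a\le\alpha}\Big\{1-\sum_ta_t+\Psi(a,\kappa)\Big\}.\label{eq:Gamma}
\end{align}
The program \eqref{eq:Gamma} is convex, by \eqref{eq:dual} below. The function $\Gamma$ is nondecreasing and at most $1$, and $\Gamma(s\kappa)\le s\Gamma(\kappa)$ for $s\ge1$. Full proofs are in the appendices.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:model} and a loss in $[0,1]$.

(i) Every algorithm satisfies $\E[\Delta_{ch}\mid S]\le4\,\Gamma(I_S)$.

(ii) Let $n\ge8$ and $\epsilon\in(0,1)$, and fix a prior $Q$ independent of $S$ and the record. With probability at least $1-\epsilon$ over both, every posterior $\rho$ satisfies
\[
\Delta\le4\,\Gamma(4\kappa)+\sqrt{\frac{\kappa+\ln(2\sqrt n)}{2n}},
\]
where $\kappa=D(\rho\|Q)+\ln(2/\epsilon)$.
\end{theorem}

\begin{sketch}
We show that a weighted sum of a bounded measurable function of the $G_t$ obeys the tail bound of a Gaussian polynomial of degree two (Lemma~\ref{lem:mgf}). To do so, we generate the exponentially tilted record by a Brownian motion with drift and apply It\^o's formula twice. A change of measure then handles the weights $a$. The remaining weights $\alpha-a$ contribute at most their total mass.
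\end{sketch}

The converse uses the following \emph{combiner task}. The input equals the label, $x=y\in\{\pm1\}$. The transmitter sends $xv$, where the learnable vector $v\in\R^d$ is a unit vector or zero. The channel is $M=\mathrm{diag}(G_t)$, $B=0$, with $N=d$. The receiver adds the coordinates and incurs the margin loss $\one\{\langle v,G_t\rangle\le1\}$. This loss does not depend on the data, so $\Delta=\Delta_{ch}$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C_0>0$ such that the following holds for every $m$, $\Sigma$, $\alpha$, $\kappa\ge1$ and $d\ge C_0\kappa$. On the combiner task:

(i) some algorithm has $I_S\le\kappa$ and $\E\Delta\ge c\,\Gamma(\kappa)$;

(ii) empirical risk minimization (ERM) over unit vectors has $\E\Delta\ge c\,\Gamma(\kappa)$.
\end{theorem}

\begin{sketch}
The dual of \eqref{eq:Gamma} yields a mean shift or a covariance inflation of the record that costs $O(\kappa)$ nats and lowers the empirical risk by $c\,\Gamma(\kappa)$. With $C_0\kappa$ weights, the learner can choose $v$ so that the combined gains $\langle v,G_t\rangle$ have nearly this altered law.
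\end{sketch}

\begin{corollary}\label{cor:exact}
Fix $\Sigma$, $\alpha$ and $\kappa\ge1$. Then
\[
\sup\,\E[\Delta_{ch}\mid S]\asymp\Gamma(\kappa),
\]
where the supremum is over all $N$, $\psi$, data sets, NNs with loss in $[0,1]$, and algorithms with $I_S\le\kappa$.
\end{corollary}

\begin{remark}
For independent realizations with uniform weights, $\Gamma(\kappa)\asymp\min\{1,\sqrt{\kappa/m}\}$. Taking $m=1$ recovers the matched-channel penalty of \cite{HYZ} for bounded losses, up to a constant.

The minimization in \eqref{eq:Gamma} cannot be omitted. Suppose $b$ realizations coincide because the device was parked, and the rest are independent. Then $\Psi(\alpha,\kappa)\ge\kappa b/m$, although those realizations can change the gap by at most $b/m$. The trimming resembles the $K$-functional formula for Rademacher sums \cite{MS}.
\end{remark}

We now specialize to Clarke's two-dimensional isotropic scattering, and measure distance in units of wavelength$/2\pi$. A device follows a planar \emph{route} of length at most $R$ and records the channel at deterministic points $x_1,\dots,x_m$ on it. With $J_0$ the Bessel function,
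\begin{equation}\label{eq:clarke}
\Sigma_{tt'}=J_0(|x_t-x_{t'}|).
\end{equation}

\begin{theorem}\label{thm:clarke}
Assume \eqref{eq:clarke}, $R\ge2$ and $\kappa\ge1$.

(i) For every route, sampling points and weights $\alpha$,
\[
\Gamma(\kappa)\gtrsim\min\{1,\sqrt{\kappa\ln R/R}\}.
\]

(ii) If the route is $C^2$ with curvature at most $1/\varrho$, where $1\le\varrho\le\infty$, then also
\[
\Gamma(\kappa)\gtrsim\min\big\{1,\ \kappa\min\{\varrho^{1/3},\sqrt R\}/R\big\}.
\]

(iii) For integer $R=m$, points $x_t=(t,0)$ and uniform weights,
\begin{equation}\label{eq:straight}
\Gamma(\kappa)\asymp\min\Big\{1,\ \sqrt{\frac{\kappa\ln R}{R}}+\frac{\kappa}{\sqrt R}\Big\}.
\end{equation}
\end{theorem}

By (i) and (ii), no other fixed sampling or weighting of a straight route improves the order in \eqref{eq:straight}. In particular, by Theorem~\ref{thm:lower}(ii), ERM with $d\ge C_0$ weights has a gap bounded away from zero on every straight route of length at most $d^2$.

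\begin{remark}
The cause is physical. Waves arriving within an angle $R^{-1/2}$ of the direction of travel stay in phase along the entire route. They carry a fraction of order $R^{-1/2}$ of the power, and a combiner with $d$ weights can amplify them by a factor of order $d$. This gain persists throughout training and disappears in deployment. The same geometry underlies the restriction estimates for eigenfunctions along curves in \cite{BGT}.
\end{remark}

Theorem~\ref{thm:lower} concerns particular algorithms, and a learner who knows $\psi$ can simulate fresh channels. When $\psi$ is unknown, the quadratic cost can apply to every algorithm.

\begin{theorem}\label{thm:all}
For each $K\ge2$ there are $K$ networks and $K$ maps $\psi$ such that, under each map, one network has risk zero, and the following holds. Suppose $m\ge2$ realizations obeying \eqref{eq:clarke} are recorded on a straight route of length $R\ge1$, and
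\[
37\sqrt R\,\ln(2m)\le\ln K.
\]
Then every algorithm that selects one of the networks has $\E L(W)\ge0.3$ under at least one of the maps.
\end{theorem}

In the other direction, ERM has $I_S\le\ln K$. By \eqref{eq:straight}, it reaches any fixed positive risk at unit sample spacing once $R$ is a large multiple of $\ln^2K$. With independent realizations, $O(\ln K)$ samples suffice.

\section{Channel-aware Measurement Algorithm}
Theorem~\ref{thm:clarke}(ii) shows that a good route cannot be gently curved. The following procedure produces one that turns at every scale. Given $R\ge24$, let $k$ be the largest integer with $12k2^k\le R$, and let $m=2^k$.

\begin{enumerate}
\item Take a complete binary tree whose leaves have height $0$ and whose root has height $k$. Place the root at the origin.
\item Place each node of height $j<k$ at its parent's position plus an independent $\mathcal N(0,4^jI_2)$ displacement.
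\item Traverse the tree depth first along straight edges. Record the channel at the $m$ leaves, and use uniform weights.
\end{enumerate}

\begin{theorem}\label{thm:route}
Assume \eqref{eq:clarke}. With probability at least $1/4$, this route has length at most $R$ and $\|\Sigma\|\le C\ln^2R$. On that event, for all $\kappa\ge0$,
\[
\Gamma(\kappa)\lesssim\sqrt{\kappa\ln^3R/R}.
\]
\end{theorem}

Both conditions can be checked before measuring, so the tree can be redrawn until they hold. The route does not depend on the NN, the task, $\psi$ or $\kappa$. One may then train by minimizing $\E_\rho\hat L$ plus the bound of Theorem~\ref{thm:upper}(ii).

The bound on $\|\Sigma\|$ is a weighted Fourier extension estimate for the circle. Random weights for such estimates were studied in \cite{Mul}. The additional requirement here is that a short route visit all the points.

\section{Comparison of Measurement Schemes}
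Table~\ref{tab} lists the measurement needed to make the worst-case channel penalty smaller than a small fixed constant, as $\kappa\to\infty$. The entries follow from Corollary~\ref{cor:exact} and Theorems~\ref{thm:clarke} and~\ref{thm:route}; no simulation is involved.

\begin{table}[h]
\centering
\caption{Measurement needed for $\kappa$ nats of adaptation}
\label{tab}
\begin{tabular}{@{}ll@{}}
\toprule
Record & Requirement\\ \midrule
Independent realizations & $m=\Theta(\kappa)$\\
Clarke, straight route & $R=\Theta(\kappa^2)$\\
Clarke, dilate of a fixed regular $C^2$ curve & $R=\Omega(\kappa^{3/2})$\\
Clarke, any route & $R=\Omega(\kappa\ln\kappa)$\\
Clarke, tree route & $R=O(\kappa\ln^3\kappa)$\\ \bottomrule
\end{tabular}
\end{table}

These are worst-case statements. Theorem~\ref{thm:lower} uses order $\kappa$ independently fading coefficients, and Theorem~\ref{thm:all} uses $K$ subchannels. A channel with few coefficients may overfit less.

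\section{Conclusion}
For bounded losses and the record model \eqref{eq:model}, the convex program \eqref{eq:Gamma} gives the worst-case channel penalty up to absolute constants whenever $\kappa\ge1$. Under Clarke fading, the shape of the measurement route decides whether the required length is quadratic or nearly linear in $\kappa$. A factor $\ln^2\kappa$ remains between our bounds for the best route, and we have not treated covariances that are not of the form $\Sigma\otimes I$.

\appendices

\section{Standard Tools and Notation}
Let $\gamma$ denote the standard Gaussian measure. We use five known facts.

\emph{(F1) Donsker--Varadhan.} For bounded $F$, we have $\E_\nu F\le D(\nu\|\nu')+\ln\E_{\nu'}e^F$, with equality when $d\nu\propto e^Fd\nu'$.

\emph{(F2) Sub-gamma bounds \cite[Sec.~2.4]{BLM}.} Let $V,b>0$ and $\Lambda(\lambda)=\lambda^2V/(2(1-b\lambda))$ for $0<\lambda<1/b$. Then
\[
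\inf_\lambda\,(x+\Lambda(\lambda))/\lambda=\sqrt{2Vx}+bx,
\]
and the infimum is attained if $x>0$. A variable whose log-moment generating function is at most $\Lambda$ exceeds this value with probability at most $e^{-x}$.

\emph{(F3) F\"ollmer's drift \cite{Lehec}.} Let $F$ be smooth and bounded, with bounded derivatives of all orders. Put $h_s(x)=\ln\E e^{\lambda F(x+\sqrt{1-s}\,g)}$ with $g\sim\gamma$. For a Brownian motion $\mathsf B$, let
\[
dX_s=d\mathsf B_s+\eta_s\,ds,\quad \eta_s=\nabla h_s(X_s),\quad X_0=0.
\]
Then $X_1$ has law $d\nu\propto e^{\lambda F}d\gamma$, and $D(\nu\|\gamma)=\frac12\E\int_0^1|\eta_s|^2ds$.

\emph{(F4) PAC-Bayes (\cite{Maurer} and Pinsker's inequality).} For $n\ge8$, with probability at least $1-\delta$ over $S$, every $\rho$ satisfies
\[
\E_\rho[L-L_S]\le\sqrt{\big(D(\rho\|Q)+\ln(2\sqrt n/\delta)\big)/(2n)}.
\]

\emph{(F5) Matrix Chernoff \cite[Lemmas 3.4 and 5.8]{Tropp}.} For independent Hermitian matrices $0\preceq Y_b\preceq I$ and $\theta\ge0$,
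\[
\E\tr e^{\theta\sum_bY_b}\le\tr e^{(e^\theta-1)\sum_b\E Y_b}.
\]

Let $r$ be the rank of $\Sigma$. Choose unit vectors $u_t$ spanning $\R^r$ with $\langle u_t,u_{t'}\rangle=\Sigma_{tt'}$. Then $G_t=\A^\top u_t$, where $\A\in\R^{r\times N}$ has i.i.d.\ standard normal entries and is determined by $G_{1:m}$.

The matrix $T_a=\sum_ta_tu_tu_t^\top$ has the same nonzero eigenvalues as $\Sigma_a$, and $a^\top\Sigma a=|\sum_ta_tu_t|^2$. Therefore
\begin{equation}\label{eq:dual}
\Psi(a,\kappa)=\max\sum_ta_t\big(\langle u_t,\mu\rangle+u_t^\top(B+B')u_t\big),
\end{equation}
where the maximum is over $|\mu|^2\le\kappa$ and $B,B'\succeq0$ with $\|B\|_F^2\le\kappa$ and $\tr B'\le\kappa$.

\section{Proof of Theorem~\ref{thm:upper}}
The next lemma builds on the drift method that Lehec \cite{Lehec} used for the Brascamp--Lieb inequality.

\begin{lemma}\label{lem:mgf}
Let $f:\R^N\to[0,1]$ be measurable, let $a\in\R_+^m$, and let $F=\sum_ta_t(f(G_t)-\E f(G_t))$. Put $V=a^\top\Sigma a+\|\Sigma_a\|_F^2$ and $\tau=\|\Sigma_a\|$. If $4\tau|\lambda|<1$, then
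\[
\ln\E e^{\lambda F}\le\frac{\lambda^2V}{2(1-4\tau|\lambda|)}.
\]
\end{lemma}

\begin{proof}
Replacing $f$ by $1-f$ if necessary, take $\lambda>0$. By approximation in $L^1(\gamma)$, take $f$ smooth and compactly supported.

Write $G_t=P_tg$, where $g\sim\gamma$ lists the entries of $\A$ and $P_t=u_t^\top\otimes I_N$. We regard $F$ as a function of $g$. We have
\[
P_tP_{t'}^\top=\Sigma_{tt'}I_N,\qquad \textstyle\sum_ta_t|P_tx|^2\le\tau|x|^2.
\]
The numbers $q_t=\sum_{t'}a_{t'}\Sigma_{tt'}^2=u_t^\top T_au_t$ satisfy $q_t\le\tau$ and $\sum_ta_tq_t=\|\Sigma_a\|_F^2$.

\emph{Step 1: a second-order identity.} Take $X,\eta,\nu$ from (F3), and let $\mathcal D=D(\nu\|\gamma)$. Since $\partial_sh+\frac12\tr\nabla^2h+\frac12|\nabla h|^2=0$, It\^o's formula gives $d\eta_s=\Theta_sd\mathsf B_s$ with $\Theta_s=\nabla^2h_s(X_s)$. Hence
\begin{equation}\label{eq:ent}
2\mathcal D=|\eta_0|^2+\int_0^1(1-s)\E\|\Theta_s\|_F^2\,ds.
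\end{equation}

Let $F_s(x)=\E F(x+\sqrt{1-s}\,g)$, with all its derivatives evaluated at $X_s$. Because $F_0(0)=0$, It\^o's formula gives $\E_\nu F=\int_0^1\E\langle\nabla F_s,\eta_s\rangle ds$. It also gives $d\nabla F_s=\nabla^2F_s\,dX_s$, so that
\[
\tfrac{d}{ds}\E\langle\nabla F_s,\eta_s\rangle=\E\langle\nabla^2F_s,\Theta_s\rangle+\E\,\eta_s^\top\nabla^2F_s\,\eta_s.
\]
Integrating twice,
\begin{align}
\E_\nu F={}&\langle\nabla F_0,\eta_0\rangle+\int_0^1(1-s)\E\langle\nabla^2F_s,\Theta_s\rangle ds\nonumber\\
&+\int_0^1(1-s)\E\,\eta_s^\top\nabla^2F_s\,\eta_s\,ds.\label{eq:id}
\end{align}

\emph{Step 2: bounding its terms.} Let $f_s(y)=\E f(y+\sqrt{1-s}\,G)$, with $G$ standard in $\R^N$. For a unit vector $e$, Gaussian integration by parts gives
\begin{multline*}
(1-s)\,e^\top\nabla^2f_s(y)\,e\\
=\E\big[(f(y+\sqrt{1-s}\,G)-\tfrac12)(\langle e,G\rangle^2-1)\big].
\end{multline*}
Now $\E|\langle e,G\rangle^2-1|=0.96\ldots<1$. So $K_{t,s}=\nabla^2f_s(P_tX_s)$ satisfies
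\begin{equation}\label{eq:hess}
(1-s)\|K_{t,s}\|\le\tfrac12.
\end{equation}

Since $\nabla^2F_s=\sum_ta_tP_t^\top K_{t,s}P_t$, the last term of \eqref{eq:id} is at most $\frac\tau2\E\int_0^1|\eta_s|^2ds=\tau\mathcal D$. Also $|\nabla F_0|^2=a^\top\Sigma a\,|\E Gf(G)|^2\le a^\top\Sigma a$. Cauchy--Schwarz and \eqref{eq:ent} give
\begin{equation}\label{eq:cs}
\E_\nu F\le\tau\mathcal D+\sqrt{2\mathcal D\,(a^\top\Sigma a+\mathcal H)},
\end{equation}
where $\mathcal H=\int_0^1(1-s)\E\|\nabla^2F_s\|_F^2ds$. Moreover,
\begin{align*}
\|\nabla^2F_s\|_F^2&=\textstyle\sum_{t,t'}a_ta_{t'}\Sigma_{tt'}^2\langle K_{t,s},K_{t',s}\rangle\\
&\le\textstyle\sum_ta_tq_t\|K_{t,s}\|_F^2.
\end{align*}
Thus $\mathcal H\le\sum_ta_tq_t\mathcal H_t$, with $\mathcal H_t=\int_0^1(1-s)\E\|K_{t,s}\|_F^2ds$.

\emph{Step 3: one realization at a time.} Fix $t$, and put $b_s=\nabla f_s(P_tX_s)$ and
\[
\beta_t=\E\int_0^1|b_s|^2ds,\qquad \varepsilon_t=\E\int_0^1|P_t\eta_s|^2ds.
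\]
The process $P_t\mathsf B$ is a standard Brownian motion. Hence $(f_s(P_tX_s)-\frac12)^2$, which stays in $[0,\frac14]$, has drift at least $|b_s|^2-|b_s||P_t\eta_s|$. It follows that $\beta_t\le\frac14+\sqrt{\beta_t\varepsilon_t}$, and so $\beta_t\le\frac12+\varepsilon_t$.

Next, $db_s=K_{t,s}P_t\,dX_s$ gives
\[
\tfrac d{ds}\E|b_s|^2=\E\|K_{t,s}\|_F^2+2\E\langle b_s,K_{t,s}P_t\eta_s\rangle.
\]
Multiply by $1-s$ and integrate. The left side becomes $\beta_t-|b_0|^2$. By \eqref{eq:hess},
\[
\mathcal H_t\le\beta_t+\sqrt{\beta_t\varepsilon_t}\le\tfrac32\beta_t+\tfrac12\varepsilon_t\le1+2\varepsilon_t.
\]
Since $\sum_ta_t\varepsilon_t\le2\tau\mathcal D$, we get $\mathcal H\le\|\Sigma_a\|_F^2+4\tau^2\mathcal D$.

\emph{Step 4: conclusion.} By \eqref{eq:cs} and $1+\sqrt8<4$, we have $\E_\nu F\le\sqrt{2\mathcal DV}+4\tau\mathcal D$. The equality case of (F1) gives
\[
\ln\E e^{\lambda F}=\lambda\E_\nu F-\mathcal D\le\lambda\sqrt{2\mathcal DV}-(1-4\tau\lambda)\mathcal D.
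\]
Maximizing over $\mathcal D\ge0$ proves the lemma.
\end{proof}

We now prove the theorem by the usual change of measure \cite{XR}. Fix $S$ and $0\le a\le\alpha$. Define
\[
F_w=\sum_ta_t\Big(L_S(w)-\frac1n\sum_i\ell(w,H_t,Z_i)\Big).
\]
Then $\Delta_{ch}\le1-\sum_ta_t+\E_\rho F_W$. If $a=0$, then $F_w=0$ and the estimates below are trivial. Otherwise, Lemma~\ref{lem:mgf} gives $\ln\E e^{\lambda F_w}\le\Lambda(\lambda)$ for every $w$, with $b=4\tau$ in (F2). Note that
\begin{equation}\label{eq:psi}
\sqrt{2Vx}+4\tau x\le4\Psi(a,x).
\end{equation}

(i) Apply (F1) to the joint law of $(W,H_{1:m})$ and the product of its marginals. This gives $\lambda\E F_W\le I_S+\Lambda(\lambda)$. By (F2) and \eqref{eq:psi}, $\E F_W\le4\Psi(a,I_S)$. Now take $a$ optimal for $\Gamma(I_S)$.

(ii) For each $j\ge1$, take $a$ optimal for $\Gamma(2^j)$ and $\lambda$ optimal in (F2) for $x=2^j$. By Markov's inequality, $\E_Qe^{\lambda F_W}\le2^{j+1}e^{\Lambda(\lambda)}/\epsilon$ except with probability $\epsilon2^{-j-1}$. So with probability at least $1-\epsilon/2$, (F1) gives, for all $j$ and $\rho$,
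\[
\lambda\E_\rho F_W\le\kappa+j\ln2+\Lambda(\lambda).
\]
Choose the least $j\ge1$ with $2^j\ge2\kappa$. Then $\kappa+j\ln2\le2^j\le4\kappa$, and so $\Delta_{ch}\le4\Gamma(4\kappa)$. Adding (F4) with $\delta=\epsilon/2$ completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
Write $\Gamma=\Gamma(\kappa)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For $g\in\R^r$, put
\[
U(g)=\textstyle\sum_t\alpha_t\big(\one\{\langle u_t,g\rangle>1\}-\Phi(-1)\big).
\]
A unit vector $v$ has gap $U(\A v)$, and $v=0$ has gap zero.

Let $\mathcal T$ consist of the following laws on $\R^r$:
\begin{itemize}
\item the \emph{shifts} $\mathcal N(\mu,I)$, with $|\mu|^2\le\kappa$;
\item the \emph{inflations} $\mathcal N(0,I+B)$, with $0\preceq B\preceq I/2$ and $\|B\|_F^2\le\kappa$.
\end{itemize}
Let $\chi=\max_{\nu\in\mathcal T}\E_\nu U$.

\emph{Step 1: $\Gamma\lesssim\chi$.} Insert \eqref{eq:dual} into \eqref{eq:Gamma}. The objective is affine in each argument and both domains are compact and convex. By the minimax theorem, some feasible $(\mu,B,B')$ satisfies
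\[
\Gamma=\textstyle\sum_t\alpha_t\min\{1,\mu_t+y_t+y_t'\},
\]
where $\mu_t=\langle u_t,\mu\rangle$, $y_t=u_t^\top Bu_t$ and $y_t'=u_t^\top B'u_t$.

The eigenvalues of $B$ above $1/2$ sum to at most $2\|B\|_F^2\le2\kappa$. Move that part of $B$ into $B'$. Then $B\preceq I/2$ and $\tr B'\le3\kappa$.

The function $\vartheta(x)=(\Phi(x-1)-\Phi(-1))/\phi(1)$ is bounded and equals $x+O(x^2)$. Hence, for all real $x$ and $y,y'\ge0$,
\begin{multline}\label{eq:scalar}
\min\{1,x+y+y'\}\\
\le\vartheta(x)+C\big(\min\{1,x^2\}+y+\min\{1,y'\}\big).
\end{multline}
Indeed, if $|x|\ge1$ or $y'\ge1$, the right side is at least $1$ for large $C$. Otherwise, use $x\le\vartheta(x)+Cx^2$. We bound the $\alpha$-averages of the four terms in turn.

(a) The shift by $\mu$ gives $\phi(1)\sum_t\alpha_t\vartheta(\mu_t)\le\chi$.

(b) The even function $\vartheta(x)+\vartheta(-x)$ vanishes at $0$, has second derivative $2$ there, and increases strictly for $x>0$. It is therefore at least $c\min\{1,x^2\}$. Averaging the shifts by $\pm\mu'$ gives
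\begin{equation}\label{eq:even}
\textstyle\sum_t\alpha_t\min\{1,\langle u_t,\mu'\rangle^2\}\lesssim\chi\quad\text{if }|\mu'|^2\le\kappa.
\end{equation}

(c) For $0\le y\le1/2$, we have $\Phi(-(1+y)^{-1/2})-\Phi(-1)\ge cy$. The inflation by $B$ thus gives $\sum_t\alpha_ty_t\lesssim\chi$.

(d) Diagonalize $B'=\sum_i\beta_ie_ie_i^\top$, and let $\mu'=\sum_i\pm\sqrt{\beta_i/3}\,e_i$ with independent uniform signs. Then $|\mu'|^2\le\kappa$. The variable $\langle u_t,\mu'\rangle^2$ has mean $y_t'/3$ and second moment at most $3(y_t'/3)^2$. By the Paley--Zygmund inequality, it is at least $y_t'/6$ with probability at least $1/12$. Averaging \eqref{eq:even} over the signs gives $\sum_t\alpha_t\min\{1,y_t'\}\lesssim\chi$.

Together with \eqref{eq:scalar}, these bounds prove $\Gamma\lesssim\chi$.

\emph{Step 2: $\E_\nu U^2\lesssim\Gamma^2$ for all $\nu\in\mathcal T$.} Take $a$ optimal in \eqref{eq:Gamma}. Lemma~\ref{lem:mgf}, (F2) and \eqref{eq:psi} give
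\[
\gamma(|U|>4s\Gamma)\le2e^{-s\kappa},\qquad s\ge1.
\]
Let $\mathcal L=d\nu/d\gamma$. Then $\E_\gamma\mathcal L^2$ equals $e^{|\mu|^2}$ for a shift and $\det(I-B^2)^{-1/2}$ for an inflation. Both are at most $e^\kappa$. By Cauchy--Schwarz and $\kappa\ge1$,
\[
\nu(|U|>4s\Gamma)\le\sqrt2\,e^{-(s-1)/2}.
\]
Integrating this tail proves the claim.

\emph{Step 3: realizing $\nu$ by the choice of $v$.} Let $\nu\in\mathcal T$ attain $\chi$, and let $d\ge4\kappa$. We construct a random unit vector $v$ with $I(v;\A)\le\kappa+\ln5$ such that the law of $\A v$ is within total variation $\delta$ of $\nu$. Here $\delta$ depends only on $\kappa/d$ and tends to zero with it.

Suppose first that $\nu$ is a shift. Write $\mu=\sigma\sqrt d\,e$ with $|e|=1$ and $0\le\sigma\le\sqrt{\kappa/d}$. With an independent standard Gaussian $\xi'$, put
\[
\xi=\sigma\A^\top e+\sqrt{1-\sigma^2}\,\xi',\qquad v=\xi/|\xi|.
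\]
Then $I(v;\A)\le-\frac d2\ln(1-\sigma^2)\le\kappa$. Given $\xi$, the vector $\A v$ has law $\mathcal N(\sigma|\xi|e,\,I-\sigma^2ee^\top)$. Its KL divergence from $\nu$ is
\[
\tfrac12\sigma^2(|\xi|-\sqrt d)^2+\tfrac12\big(-\sigma^2-\ln(1-\sigma^2)\big).
\]
Since $\E(|\xi|-\sqrt d)^2\le2$, the mean of this divergence is at most $2\sigma^2$. By convexity and Pinsker's inequality, the total variation is at most $\sqrt{\kappa/d}$.

Suppose next that $\nu$ is an inflation. Let $dv$ be the uniform probability measure on the sphere, and let $\mathcal Z=\int\mathcal L(\A v)\,dv$, so that $\E\mathcal Z=1$. For unit vectors with $\langle v,v'\rangle=z$, a bivariate Gaussian integral in each eigendirection of $B$ gives
\[
\E\,\mathcal L(\A v)\mathcal L(\A v')=\det(I-z^2B^2)^{-1/2}\le e^{\kappa z^2}.
\]
For independent uniform $v,v'$, we have $\E z^{2j}\le(2j-1)!!/d^j$. Therefore $\E\mathcal Z^2\le(1-2\kappa/d)^{-1/2}$.

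Draw $v$ with density $p(v|\A)=\mathcal L(\A v)/\mathcal Z$ if $\mathcal Z\ge1/2$, and uniformly otherwise. By Jensen's inequality,
\[
I(v;\A)\le\ln\E\!\int p^2dv\le\ln(1+4e^\kappa)\le\kappa+\ln5.
\]
Whether or not $\mathcal Z\ge1/2$, we have $\int|p(v|\A)-\mathcal L(\A v)|\,dv\le3|\mathcal Z-1|$. So the law of $(\A,v)$ is within total variation
\[
\tfrac32\big((1-2\kappa/d)^{-1/2}-1\big)^{1/2}
\]
of the law $\mathcal L(\A v)\,\gamma(d\A)\,dv$. Under the latter, $\A v$ has law exactly $\nu$.

\emph{Step 4: conclusion.} Couple $\A v$ with $g\sim\nu$ so that they differ with probability at most $\delta$. By Cauchy--Schwarz and Steps 1 and 2,
\[
\E\,U(\A v)_+\ge\E_\nu U_+-\sqrt{\delta\,\E_\nu U^2}\ge c_1\Gamma
\]
for an absolute $c_1>0$ and all sufficiently large $C_0$.

For (i), output $v$ if $U(\A v)>0$, and output $0$ otherwise. The extra bit raises the mutual information to at most $\kappa+\ln10\le4\kappa$. Run this rule with probability $1/4$, using an independent coin, and otherwise output $0$. The resulting algorithm has $I_S\le\kappa$ and $\E\Delta\ge c_1\Gamma/4$.

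For (ii), all unit vectors have the same population risk, so the gap of ERM is $U^*=\max_{|v|=1}U(\A v)$. We have $\E U^*_+\ge c_1\Gamma$. Also, $U^*$ is at least the average of $U$ over the $d$ independent columns of $\A$. That average is centered and, by Step 2 with $\nu=\gamma$, has variance at most $C\Gamma^2/d$. Hence $\E U^*\ge(c_1-\sqrt{C/d})\,\Gamma$, and it remains to enlarge $C_0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:clarke}}
Put $\bar a=\sum_ta_t$. If $\Psi(a,\kappa)\ge\bar a\,y$ for all $a\ge0$, then $\Gamma(\kappa)\ge\min\{1,y\}$ for every $\alpha$. We use $J_0(|x|)=\int e^{i\langle x,\omega\rangle}d\omega$, where $d\omega$ is the uniform probability measure on the unit circle.

(i) Let $\hat a(\xi)=\sum_ta_te^{i\langle x_t,\xi\rangle}$. For independent uniform $\omega,\omega'$, we have $\|\Sigma_a\|_F^2=\E|\hat a(\omega-\omega')|^2$. The density of $\omega-\omega'$ on $|\xi|<2$ is $1/(\pi^2|\xi|\sqrt{4-|\xi|^2})\ge c/|\xi|$. Hence
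\[
\|\Sigma_a\|_F^2\gtrsim\int_1^R\int_{|\xi|\le1/s}|\hat a(\xi)|^2\,d\xi\,ds.
\]

Let $\zeta$ be the self-convolution of the indicator of the disc of radius $1/2$. Then $0\le\zeta\le\one\{|\xi|\le1\}$. Its Fourier transform is nonnegative everywhere and at least $c$ on the unit disc. Inserting $\zeta(s\xi)$ bounds the inner integral below by
\[
c\,s^{-2}\textstyle\sum_{t,t'}a_ta_{t'}\one\{|x_t-x_{t'}|\le s\}.
\]
The route splits into at most $2R/s$ pieces of length at most $s$. By Cauchy--Schwarz, the double sum is at least $\bar a^2s/(2R)$. Integrating over $s$ gives $\|\Sigma_a\|_F^2\gtrsim\bar a^2\ln R/R$.

(ii) Let $l=\min\{R,\varrho^{2/3}\}\ge1$. Some piece of the route of length at most $l$ carries weight at least $\bar al/(2R)$. Put the origin at the start of this piece and the first axis along its tangent there. Its points satisfy $|x^{(1)}|\le l$ and $|x^{(2)}|\le l^2/(2\varrho)\le\sqrt l/2$.

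Let $E$ be the arc of angles $[0,l^{-1/2}]$, which has measure $p=1/(2\pi\sqrt l)$. For $x$ in the piece, the phase $\langle x,\omega\rangle$ varies by at most $1$ over $E$. Therefore
\begin{equation}\label{eq:arc}
\Big|p^{-1/2}\!\int_Ee^{i\langle x,\omega\rangle}d\omega\Big|^2\ge p\cos^2\tfrac12\ge\frac1{9\sqrt l}.
\end{equation}
The matrix $\Sigma_a$ is the Gram matrix of the functions $\sqrt{a_t}\,e^{i\langle x_t,\omega\rangle}$ in $L^2(d\omega)$. Testing them against the unit vector $p^{-1/2}\one_E$ gives $\|\Sigma_a\|\ge\bar a\sqrt l/(18R)$.

(iii) The lower bound follows from (i) and (ii) with $\varrho=\infty$. For the upper bound, $|J_0(x)|\lesssim(1+x)^{-1/2}$ gives $\|\Sigma\|_F^2\lesssim R\ln R$ and, by row sums, $\|\Sigma\|\lesssim\sqrt R$. Summing a geometric series gives
\[
\sum_{t,t'}\Sigma_{tt'}\lesssim\int_0^{2\pi}\min\{R^2,\cos^{-2}\theta\}\,d\theta\lesssim R.
\]
Now take $a=\alpha$ or $a=0$ in \eqref{eq:Gamma}. \hfill$\square$

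\section{Proof of Theorem~\ref{thm:all}}
Take $N=2K$, and pair the coordinates of $G_t$ into standard circular complex gains $\Xi_{t,1},\dots,\Xi_{t,K}$. Under the map $\psi_j$, subchannel $j$ is always open. Subchannel $i\ne j$ is open at time $t$ if $|\Xi_{t,i}|>1$ and blocked otherwise. The channel layer is the diagonal matrix of these open/blocked indicators.

Network $i$ sends the label on subchannel $i$, and its loss is $1$ if that subchannel is blocked and $0$ otherwise. Its risk is $0$ for $i=j$ and $1-1/e$ for $i\ne j$.

Let $\pi_0$ be the probability that a given subchannel $i\ne j$ is open throughout the record. Represent its gains as $\Xi_t=\int e^{i\langle x_t,\omega\rangle}d\mathcal W(\omega)$, with $\mathcal W$ a circular complex white noise. Take the arc $E$ in \eqref{eq:arc} with $l=R$, and put $\zeta=p^{-1/2}\mathcal W(E)$. Then
\[
\Xi_t=c_t\zeta+\Xi_t',\qquad |c_t|^2\ge1/(9\sqrt R).
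\]
The $\Xi_t'$ are circular Gaussians of variance at most $1$, independent of $\zeta$.

By a union bound, $\max_t|\Xi_t'|^2\le\ln(2m)$ with probability at least $1/2$. If in addition $|\zeta|^2>36\sqrt R\ln(2m)$, then $|\Xi_t|>\sqrt{\ln(2m)}>1$ for all $t$. Hence
\[
\pi_0\ge\tfrac12e^{-36\sqrt R\ln(2m)},\qquad K\pi_0\ge\tfrac12(2m)^{\sqrt R}\ge2.
\]

Let $j$ be uniform on $\{1,\dots,K\}$. Given the record, $j$ is uniform on the subchannels that were never blocked. Their number is $1+\mathrm{Bin}(K-1,\pi_0)$. Any algorithm therefore selects $j$ with probability at most
\[
\E\,\frac1{1+\mathrm{Bin}(K-1,\pi_0)}\le\frac1{K\pi_0}\le\frac12.
\]
Its risk, averaged over $j$, is at least $(1-1/e)/2>0.3$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:route}}
\emph{Length.} There are $2^{k-j}$ nodes of height $j$, and each edge is traversed at most twice. The expected length is at most $2\sum_{j<k}2^{k-j}\sqrt2\,2^j\le3km$. So the length is at most $12km\le R$ with probability at least $3/4$.

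\emph{Discretization.} Take $n_0=40km^2$ equally spaced unit vectors $\omega_l$, and define
\[
\varphi(x)=n_0^{-1/2}\big(e^{i\langle x,\omega_l\rangle}\big)_l,\qquad T=\textstyle\sum_t\varphi(x_t)\varphi(x_t)^*.
\]
Comparing a Riemann sum with its integral gives
\[
|\langle\varphi(x),\varphi(x')\rangle-J_0(|x-x'|)|\le\pi|x-x'|/n_0.
\]
When the route has length at most $12km$, this error is at most $1/m$ for every pair of leaves. In that case $\|\Sigma\|\le\|T\|+1$.

\emph{One subtree.} Let $\mathcal F_j$ be generated by the positions of the nodes of height at least $j$, and let $T_j=\E[T\mid\mathcal F_j]$. Then $T_0=T$, and $T_j=\sum_bY_b$ with the sum over the nodes $b$ of height $j$. If $b$ is at position $y_b$, then
\[
Y_b=2^j\,\E_\xi\,\varphi(y_b+\xi)\varphi(y_b+\xi)^*,
\]
where $\xi\sim\mathcal N(0,s_j^2I_2)$ and $s_j^2=\sum_{i<j}4^i$.

We claim that $0\preceq Y_b\preceq2I$. This is clear for $j=0$. For $j\ge1$ we have $s_j\ge2^{j-1}$. The $(l,l')$ entry of $Y_b$ has modulus $2^jn_0^{-1}\exp(-s_j^2|\omega_l-\omega_{l'}|^2/2)$. Indices at cyclic distance $q$ have $|\omega_l-\omega_{l'}|\ge4q/n_0$. Each absolute row sum is therefore at most
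\[
\frac{2^j}{n_0}\sum_{q\in\mathbb Z}e^{-8s_j^2q^2/n_0^2}\le\frac{2^j}{n_0}+\frac{2^j}{s_j}\sqrt{\frac\pi8}<2,
\]
which proves the claim.

\emph{Combining the scales.} Given $\mathcal F_{j+1}$, the matrices $Y_b$ of height $j$ are independent, and their means sum to $T_{j+1}$. Comparing power series shows that $(e^{2\theta}-1)/2\le\theta/(1-\theta)$ for $0\le\theta<1$. So (F5), applied conditionally to $Y_b/2$, gives
\[
\E\tr e^{\theta T_j}\le\E\tr e^{\frac\theta{1-\theta}T_{j+1}}.
\]
Use this with $\theta=1/(k+1-j)$ for $j=0,\dots,k-1$. Since $T_k$ is the single matrix $Y_b$ of the root,
\[
\E\tr e^{T/(k+1)}\le\tr e^{T_k}\le e^2n_0.
\]
By Markov's inequality, $\|T\|\le(k+1)\ln(2e^2n_0)\lesssim\ln^2R$ with probability at least $1/2$. This bound and the length bound hold together with probability at least $1/4$.

\emph{The gap.} Put $y=\kappa\|\Sigma\|/m$. For uniform $\alpha$, both $\alpha^\top\Sigma\alpha$ and $\|\Sigma_\alpha\|_F^2$ are at most $\|\Sigma\|/m$. Hence $\Gamma(\kappa)\le\min\{1,2\sqrt y+y\}\le3\sqrt y$. The choice of $k$ gives $m\gtrsim R/\ln R$, so $y\lesssim\kappa\ln^3R/R$. \hfill$\square$

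\end{document}
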